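# Minimax Value Learning for Absorbing MDPs with Truncated Episodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Undiscounted episodic tasks are modeled by absorbing Markov decision processes (MDPs), and their logged episodes are often cut short. We determine how many truncated episodes are needed when the only available model is a class containing the value function. Let $\tau$ bound the expected absorption time, let $C$ be the pushforward coverage coefficient, and let $H\le\tau$ be the truncation level. For on-policy data, the logarithm of the minimax sample size is
$$\min\{\tau/H,\ C/H+\sqrt C\},$$
up to a factor $O(\ln^2(C\tau))$. We prove the corresponding formula for off-policy evaluation and for policy learning. One algorithm, called MQLA, attains all the upper bounds. In three regimes we remove the logarithmic factor. In particular, single transitions require $\binom{C+\tau}{C}^{\Theta(1)}$ samples, while over a wide range of truncation levels the answer is $\tau^{\Theta(\sqrt C)}$.

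## 1. Introduction

Off-policy evaluation (OPE) asks for the expected return of a target policy when the data were logged under another policy. Reweighting whole trajectories needs no model, but its variance can grow exponentially with the horizon (Precup et al., 2000). Marginalized importance sampling avoids this growth by estimating a ratio of occupancy measures (Liu et al., 2018; Uehara et al., 2020). It requires a function class for that ratio.

Many tasks have neither a discount nor a deadline. A game or a dialogue ends at a random time, and only the total reward counts. Li, Li and Wu (2023) extended minimax weight learning to such absorbing MDPs. They also raised the question studied here: if episodes are truncated after $H$ steps, what is lost, and how should $H$ be chosen? Their algorithm, MWLA, uses a class of weights together with a class of value functions. Its error bound has a truncation term that is small only when most episodes are observed to the end.

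Often one has only the class of value functions. For discounted MDPs this is enough: under pushforward coverage, polynomially many single transitions suffice (Xie and Jiang, 2021). Absorbing MDPs present two new challenges.

The first is the loss of contraction. A value class can separate only some of the states, so the learner effectively sees an aggregated chain. Aggregation preserves a discount factor. It does not preserve a bound on the absorption time.

The second is extrapolation. When $H\ll\tau$, the return is determined by parts of the episodes that are never observed. One has to quantify how much a short piece of an episode reveals about them.

We resolve both challenges, up to logarithmic factors in the exponent. Let $\kappa$ bound the ratio of target to behavior action probabilities, and put
$$\Psi(\ell)\doteq\min\Big\{\frac{\tau}{\ell},\ \frac{C}{\ell}+\sqrt C\Big\},\qquad \Phi\doteq\min_{1\le \ell\le H\wedge\tau}\{\ell\ln\kappa+\Psi(\ell)\}.\tag{1}$$
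At constant accuracy, the logarithm of the minimax number of episodes lies between $\Omega(\Phi)-O(1)$ and $O(\Phi\ln^2(C\tau))$. This has three consequences.

- For each fixed $C$, the sample complexity is polynomial in $\tau$, even for $H=1$. The degree of the polynomial must grow with $C$.
- For large $\tau$, moderately long episodes reduce that degree from order $C$ to order $\sqrt C$.
- After this reduction there is a long plateau, on which longer episodes do not improve the order of the exponent.

Section 2 gives the setting. Section 3 introduces MQLA and shows that its loss identifies the value function. Section 4 states the sample complexity, and Section 5 discusses related work. Section 6 describes the environment behind the lower bounds, and Section 7 concludes. All proofs are in the Appendix.

## 2. Basic setting

Consider an MDP with finite state and action spaces $\mathcal S$ and $\mathcal A$. None of our bounds depends on their sizes. The state $\xi$ is absorbing, $\mathcal S_0\doteq\mathcal S\setminus\{\xi\}$, and $T$ is the time at which $\xi$ is reached. Rewards lie in $[-1,1]$, have mean $R(s,a)$, and vanish at $\xi$. The initial distribution $\mu$ is positive on $\mathcal S_0$.

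For a stationary policy $\pi$, let $P_\pi$ be the substochastic transition matrix on $\mathcal S_0$. Let $Q_\pi$ be its action-value function and $R_\pi\doteq \mathrm E_{\mu,\pi}\sum_{t<T}r_t$ its return. We write $\mu(f)=\sum_s\mu(s)f(s)$ and $q(s,\pi)=\sum_a\pi(a|s)q(s,a)$. Functions vanish at $\xi$ unless stated otherwise.

The data are $m$ i.i.d. episodes, started from $\mu$ and generated by a known behavior policy $\pi_b$. Each is observed up to $s_{T\wedge H}$, where $H\in\{1,2,\dots,\infty\}$. The learner is given a class $\mathcal Q$ of $N\ge2$ functions from $\mathcal S_0\times\mathcal A$ to $[-\tau,\tau]$. We treat two tasks together.

- **Evaluation.** Given $\pi_e$, estimate $R_{\pi_e}$ within $\epsilon$. Here $Q^\star\doteq Q_{\pi_e}$ and $\pi_q\doteq\pi_e$ for all $q$.
- **Learning.** Output a policy whose return is within $\epsilon$ of the optimum. Here $Q^\star$ is the optimal action-value function and $\pi_q$ is a fixed greedy policy of $q$.

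An output that meets the requirement is called $\epsilon$-accurate. In both tasks put $v_q\doteq q(\cdot,\pi_q)$, $\pi^\star\doteq\pi_{Q^\star}$ and $V^\star\doteq v_{Q^\star}$. Then $q(\cdot,\pi_{q'})\le v_q$ for all $q,q'$.

**Assumption 2.1.** $\mathrm E_{(s,a),\pi}(T)\le\tau$ for every starting pair $(s,a)$ and every policy $\pi$.

**Assumption 2.2.** $P(s'|s,a)\le C\mu(s')$ for all $s,s'\in\mathcal S_0$ and all $a$. Moreover, $\pi_q(a|s)\le\kappa\,\pi_b(a|s)$ for all $q\in\mathcal Q$.

**Assumption 2.3.** $Q^\star\in\mathcal Q$.

These assumptions hold throughout. We take $C,\tau\ge16$ to be integers and $\kappa\ge1$, with $\kappa\ge2$ in the learning task. On-policy evaluation is the case $\kappa=1$. The letter $c$ denotes a positive universal constant that may change from line to line.

**Remark 2.1.** Assumption 2.1 is a quantitative form of the absorption assumption of Li, Li and Wu (2023). A discounted MDP is the special case in which every step leads to $\xi$ with probability $1-\gamma$. For $H=1$ the data are i.i.d. tuples $(s,a,r,s')$, and Assumption 2.2 is the pushforward coverage condition of Munos (2003) and Xie and Jiang (2021).

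## 3. Minimax Q-function Learning for absorbing MDPs (MQLA)

Fix a look-ahead $\ell\le H\wedge\tau$. MQLA tests the temporal differences
$$\Delta_t(q)\doteq q(s_t,a_t)-r_t-v_q(s_{t+1})$$
against weights built from $\mathcal Q$ itself.

Given $q$, choose a rival $q'\in\mathcal Q$, a policy $\pi\in\{\pi_q,\pi_{q'}\}$, a time $0\le t<\ell$, and intervals $J\subseteq I\subseteq\mathbb R$. With $f=v_q-v_{q'}$, define
$$w\doteq\mathbf 1\{t<T\}\,\mathbf 1\{f(s_0)\in J\}\prod_{j=0}^{t}\frac{\pi(a_j|s_j)}{\pi_b(a_j|s_j)}\,\mathbf 1\{f(s_j)\in I\}.\tag{2}$$
This weight keeps an episode only while the disagreement between the two candidates stays in $I$. Let $\mathcal W_\ell(q)$ be the set of all such weights. The error function is
$$L(q,w)\doteq\mathrm E_{\mu,\pi_b}[w\,\Delta_t(q)],$$
and $\hat L_m(q,w)$ is its average over the $m$ episodes. MQLA computes
$$\hat q\in\operatorname*{argmin}_{q\in\mathcal Q}\ \max_{w\in\mathcal W_\ell(q)}|\hat L_m(q,w)|.$$
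It outputs $\hat R\doteq\frac1m\sum_i v_{\hat q}(s_0^i)$ for evaluation, and $\pi_{\hat q}$ for learning.

The Bellman equation gives $L(Q^\star,w)=0$ for every $w$. The next theorem is a quantitative converse, and it is the main technical result of the paper.

**Theorem 3.1.** There are universal constants $c_0,c_1$ with the following property. Let $\Gamma_\ell$ be the smallest of the numbers

1. $\displaystyle \ell\binom{C+\lceil\tau/\ell\rceil}{C}^{c_1}$, and
2. $(C\tau)^{c_1(D+C/D)}$, for real $D$ with $1\le D\le \ell/(c_0\ln(C\tau))$.

If $q\in\mathcal Q$, $\eta>0$, and $|L(q,w)|\le\eta$ for all $w\in\mathcal W_\ell(q)$, then
$$\mu(|v_q-V^\star|)\le2\Gamma_\ell\,\eta,\qquad R_{\pi^\star}-R_{\pi_q}\le10C^2\tau\,\Gamma_\ell\,\eta .$$

The second bound explains the term $\sqrt C$ in (1). Divide the range of the error $v_q-V^\star$ into about $C/D$ geometric windows. One window has mass at most $D/C$, and inside it the chain behaves like a chain with $D$ states. About $D\ln(C\tau)$ observed steps then determine how the chain leaves that window, at a cost of $(C\tau)^{O(D)}$ in precision. Making room for the windows costs $(C\tau)^{O(C/D)}$. The two costs balance at $D=\sqrt C$.

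The amplification becomes polynomial if the learner also has a model of the time to termination. Call $\phi:\mathcal S_0\to[1,\tau]$ a *termination certificate* if $P_{\pi_q}\phi\le\phi-1$ for all $q\in\mathcal Q$.

**Theorem 3.2.** Let $\mathcal G$ be a finite class of positive functions containing a termination certificate. Take $\ell=1$, and in (2) use all functions $f=(v_q-v_{q'})/\phi$ with $\phi\in\mathcal G$. Then the conclusions of Theorem 3.1 hold with $1+C\tau$ in place of $\Gamma_1$.

**Remark 3.1.** A certificate always exists, namely $\phi(s)=\max_\pi\mathrm E_{s,\pi}T$, but it is generally unknown. In a discounted MDP the constant $1/(1-\gamma)$ is a known certificate. In a finite-horizon MDP the remaining time is one.

## 4. Sample complexity of the estimated return

Recall $\Psi$ and $\Phi$ from (1).

**Theorem 4.1.** The following hold for evaluation and for learning, for all $C,\tau,H$ and $\kappa$.

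1. Let $\ell$ attain the minimum in (1), and let $\epsilon>0$ and $0<\delta<1$. MQLA is $\epsilon$-accurate with probability at least $1-\delta$ whenever
$$m\ge \exp\big(c\,\Phi\ln^2(C\tau)\big)\,\frac{\ln(N/\delta)}{\epsilon^2}.$$
2. Suppose that an algorithm is $1/10$-accurate with probability at least $3/4$ on every instance with two actions and $N=2$. Then
$$m\ge\tfrac1{32}\exp(\Phi/c).$$
This holds even if $\mu$ is known.

The logarithmic factor can be removed in three regimes. Let $m^\star$ be the minimax number of episodes for $N=2$, $\epsilon=1/10$ and $\delta=1/4$. We write $m^\star=x^{\Theta(1)}$ for $x^{1/c}/c\le m^\star\le x^c$.

**Theorem 4.2.**

1. *(Single transitions.)* If $H=1$, then for both tasks
$$m^\star=\Big[\kappa\binom{C+\tau}{C}\Big]^{\Theta(1)}.$$
For every $\epsilon\le1/10$, both bounds hold with an additional factor $\epsilon^{-2}$.
2. *(The plateau.)* If $\kappa=1$, $\tau\ge C^4$ and $c_0\sqrt C\ln(C\tau)\le H\le\sqrt\tau$, then
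$$m^\star=\tau^{\Theta(\sqrt C)}.$$
3. *(Weak coverage.)* If $\kappa=1$, $C\ge\tau^2$ and $H\le\tau/16$, then
$$m^\star=C^{\Theta(\tau/H)}.$$

MQLA attains each upper bound. For general $N,\epsilon,\delta$ it does so with an additional factor $\ln(N/\delta)/\epsilon^2$.

**Remark 4.1 (On-policy truncation).** For $\kappa=1$ and $C\le\tau$, Theorem 4.1 gives three phases.

| Truncation level | $\ln m^\star$, up to logarithmic factors |
|---|---|
| $1\le H\le\sqrt C$ | $C/H$ |
| $\sqrt C\le H\le\tau/\sqrt C$ | $\sqrt C$ |
| $\tau/\sqrt C\le H\le\tau$ | $\tau/H$ |

**Remark 4.2 (Off-policy truncation).** For $\kappa=2$, put $n=C\wedge\tau$. Then $\Phi$ is of order $n/H+\sqrt n$. Thus, up to logarithmic factors in the exponent, truncation at $H=\lceil\sqrt n\rceil$ is as good as observing complete episodes.

**Remark 4.3 (What a second model buys).** Under the conditions of Theorem 3.2, inequality (B.1) below shows that $cC^6\tau^6\kappa^2\epsilon^{-2}\ln(N|\mathcal G|/\delta)$ single transitions suffice. The superpolynomial costs above are therefore due to the lack of a model for termination.

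Assumptions 2.1 and 2.2 also bound the occupancy ratio of Li, Li and Wu (2023) by $\kappa(1+C\tau)$. So boundedness of that ratio cannot replace a class that contains it.

## 5. Connections to related work

Work on OPE with general function classes can be divided according to which functions are modeled.

Uehara et al. (2020) model both the occupancy ratio and the value function. Li, Li and Wu (2023) do the same for absorbing MDPs. For discounted MDPs, van der Laan and Kallus (2026) show that a model of the ratio alone can suffice. MQLA has the form of the minimax Q-function loss of Uehara et al., but its weights are not required to contain the ratio.

With a value class alone, the closest result is the tournament algorithm of Xie and Jiang (2021). For discounted MDPs it finds an $\epsilon V_{\max}$-optimal policy from $\tilde O\big((C\kappa)^2\epsilon^{-4}(1-\gamma)^{-8}\ln(N/\delta)\big)$ tuples. We take from it the idea of building tests from pairs of candidates, which goes back to Scheffé tournaments (Devroye and Lugosi, 2001). Its analysis uses the discount to control the aggregated chain. We know of no earlier upper bound for absorbing MDPs under Assumptions 2.1–2.3.

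Foster et al. (2022) prove that a value class is insufficient under ordinary concentrability. Jia et al. (2024) relate finite-horizon evaluation to an aggregated chain and extend the hardness to trajectory data. Pushforward coverage excludes the hard instances of both papers. Our lower bound uses their device of hiding random subsets of states. It also uses the idea of Jia et al. of slowing transitions down so that trajectories reveal little.

Sekhari et al. (2021) extrapolate rewards in MDPs of rank $d$ by the Cayley–Hamilton theorem. They use no value class, and the exponent of the horizon in their bound is of order $d$. Our extrapolation step is related. It needs no rank assumption, and applying it inside a single window is what produces the square root. Gene Li (2026) obtains a rate $\exp(\Theta(\sqrt{\text{horizon}}))$ under pushforward coverage for a different problem, online policy learning with resets.

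Three classical tools appear in the proofs. These are the determinant bound on resolvents (Gohberg and Krein, 1969), the functional $\mu(Kh/h)$ of Donsker and Varadhan (1975), and, in Theorem 3.2, the weighted norm used for stochastic shortest paths (Bertsekas and Tsitsiklis, 1991).

## 6. A hard environment

The environment consists of a hub and two ladders with opposite terminal rewards. One ladder has a hidden fast lane, and short episodes do not reveal which one.

### 6.1 Setting

Fix $\epsilon\le1/10$, integers $k,d\ge1$, a rational $\theta\in(0,1/2]$, and $\beta,p\in(0,1]$. Put
$$\alpha\doteq\frac{\theta p}{1-\theta+\theta p}\le2\theta p .$$
There are two worlds, $\omega=\pm1$.

**States.** Every state in $\mathcal S_0$ has a visible label. The labels are an entrance, a hub, a goal for each side $\sigma=\pm1$, and stages $(\sigma,j,i)$ with $1\le j\le k$ and $1\le i\le d$. The $d$ stages sharing $(\sigma,j)$ form rung $j$ of side $\sigma$.

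Each label has $S$ copies, where $\theta S$ is an integer. For each stage on side $\omega$, a hidden set of $\theta S$ copies has the colour *fast*, and the others are *slow*. All other states are uncoloured. Each transition specifies a label and, where applicable, a colour. The next state is then uniform among the matching copies.

The distribution $\mu$ is uniform within each label. It gives mass $1/2$ to the entrance, $1/12$ to the hub and to each goal, and $1/(8kd)$ to each stage.

**Actions.** The action *quit* leads to $\xi$, with reward $0$ at the entrance and $-1$ elsewhere. The action *go* has reward $0$ unless specified, and it acts as follows.

- From the entrance it leads to the hub.
- From the hub it enters rung 1 of a uniformly random side. The reward is $\pm1$, with mean $5\epsilon\omega\alpha^k$.
- From the goal of side $\sigma$ it leads to $\xi$, with reward $5\epsilon\sigma$.
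- At a stage, a clock rings with probability $\beta$. Without a ring, the label and colour are kept. With a ring at stage $i<d$, the process moves to stage $i+1$ and keeps its colour. A ring at stage $d$ *completes* the rung.
- On completing rung $j$, a slow state returns to the hub. A fast state enters rung $j+1$ with probability $p$, and otherwise enters rung $j$ again. Rung $k+1$ means the goal of that side. An uncoloured state acts as a fast one with probability $\theta$, and otherwise as a slow one.

A rung is always entered at its first stage. On side $\omega$ it is always entered with the colour fast.

The target policy always chooses *go*. The behavior policy chooses *go* with probability $1/\kappa$.

### 6.2 Results

**Theorem 6.1.** Suppose that $8kd\le\theta C$ and $8kd\le\beta p\tau$. Then all these instances satisfy Assumptions 2.1–2.3 for both tasks, with one two-element class $\mathcal Q$ for each $S$. Suppose that an algorithm is $\epsilon$-accurate with probability at least $3/4$ on all of them. Then, for every integer $1\le\ell\le H$,
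$$m\ge\min\Big\{\frac{\kappa}{600\,\epsilon^2\alpha^{2k}},\ \frac1{8\zeta}\Big\},\qquad \zeta\doteq\mathrm P\big(\mathrm{Bin}(\ell-1,\beta)\ge d\big)+\kappa^{-\ell}\,\mathbf 1\{\ell<H\}.$$

The first term grows exponentially with the number $k$ of rungs. The second can be made exponential in the number $d$ of stages per rung. Coverage limits $kd$ to order $C$, so $\sqrt C$ appears here as well.

## 7. Conclusions and discussions

We have characterized the cost of truncation in absorbing MDPs when only the value function is modeled. The cost is polynomial in the absorption time for fixed coverage. Its exponent follows (1), and it includes a plateau at $\sqrt C$. A model for the time to termination removes the superpolynomial cost.

Several questions remain. Outside the regimes of Theorem 4.2, the two bounds on $\ln m^\star$ differ by a factor of up to $\ln^2(C\tau)$. MQLA uses the behavior probabilities and assumes exact realizability. It also enumerates pairs of candidates, so it is a practical procedure only when $\mathcal Q$ is small, as in model selection.

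# Appendix

## A. Proof of Theorems in Section 3

### A.1. Two matrix inequalities

Write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm.

**Lemma A.1.** Let $A$ be a real square matrix with $\|A\|_F^2\le D$, where $D\ge1$.

1. If $A$ has nonnegative entries and spectral radius at most $1$, then for all $0<z<1$ and $j\ge0$,
$$\|A^{2j}\|\le z^{-j}(1-z)^{-2D}.$$
2. If $A$ has spectral radius at most $1-1/\tau$, put $b_t=x^\top A^ty$ for vectors $x,y$. Then, for every $j\ge1$,
$$\Big|\sum_{t\ge0}b_t\Big|\le(e^3\tau)^{2D}\Big(\sum_{t<j}|b_t|+2^{1-j}\|x\|\|y\|\Big).$$

**Proof.** The eigenvalues $\lambda_i$ of $A$ satisfy $\sum|\lambda_i|^2\le D$. The singular values $s_i(A^2)$ sum to at most $D$. The norm of an adjugate is the product of all singular values except the smallest, and $s_i(I-zA^2)\le1+|z|s_i(A^2)$. Hence, for complex $z$,
$$\|\operatorname{adj}(I-zA^2)\|\le e^{|z|D}.\tag{A.1}$$

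(1) By concavity, $\ln(1-zt)\ge t\ln(1-z)$ for $t\in[0,1]$. Thus
$$|\det(I-zA^2)|\ge\prod_i(1-z|\lambda_i|^2)\ge(1-z)^D.$$
Together with (A.1) and $e^z\le(1-z)^{-1}$, this gives $\|(I-zA^2)^{-1}\|\le(1-z)^{-2D}$. The claim follows because $0\le z^jA^{2j}\le(I-zA^2)^{-1}$ entrywise.

(2) Put $F(z)=\sum_t b_tz^t$ and $U(z)=\det(I-z^2A^2)$. The absolute values of the coefficients of $U$ sum to at most $\prod_i(1+|\lambda_i|^2)\le e^D$.

Since $|\lambda_i|^2\le1-1/\tau$ and $\tau\ge2$, concavity gives $1-|\lambda_i|^2\ge\tau^{-2|\lambda_i|^2}$. Hence $|U(1)|\ge\tau^{-2D}$.

The product
$$U(z)F(z)=x^\top(I+zA)\operatorname{adj}(I-z^2A^2)\,y$$
is a polynomial. The absolute values of its first $j$ coefficients sum to at most $e^D\sum_{t<j}|b_t|$. By (A.1), its modulus on $|z|=2$ is at most $(1+2\sqrt D)e^{4D}\|x\|\|y\|\le e^{6D}\|x\|\|y\|$. By Cauchy's estimate, the absolute values of the remaining coefficients sum to at most $2^{1-j}e^{6D}\|x\|\|y\|$. Evaluate at $z=1$ and divide by $|U(1)|$. $\square$

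### A.2. One-step tests

Let $K$ be a substochastic matrix on $\mathcal S_0$ with $K(s,s')\le C\mu(s')$. Extend it to a stochastic matrix $\bar K$ on $\mathcal S$ by sending the missing mass to $\xi$, and let $(X_t)$ be the resulting chain. Suppose that $\eta>0$ and that $f$ satisfies
$$\mu\big(\mathbf 1\{f\ge a\}(f-Kf)\big)\le\eta\qquad\text{for all }a\in\mathbb R.\tag{A.2}$$
Define
$$M\doteq\max\{0,\max_sKf(s)\},\qquad u\doteq M-f,\qquad y\doteq u^+,$$
with $u(\xi)=y(\xi)=M$.

**Lemma A.2.** We have $\mu(f^+)\le M+\eta$. On $\mathcal S_0$,
$$f-Kf\ge-u,\qquad \bar Ky-y\le f-Kf+C\eta.\tag{A.3}$$
For every $a\ge0$,
$$\mu\big(\mathbf 1\{u\le a\}(\bar Ky-y)\big)\le(C+1)\eta.\tag{A.4}$$
If $M>0$, some state $s_*\in\mathcal S_0$ has $\bar Ky(s_*)\le C\eta$.

**Proof.** We have $\bar Ku=M-Kf\ge0$ and $\bar Ku-u=f-Kf$. This gives the first inequality in (A.3). Combining it with (A.2) at $a=M$ gives $\mu(u^-)\le\eta$, and hence $\mu(f^+)\le M+\eta$.

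By coverage, $\bar Ky=\bar Ku+Ku^-\le\bar Ku+C\eta$. Since $y\ge u$, the second inequality in (A.3) follows. Then (A.4) follows from (A.2). Finally, take $s_*$ to maximize $Kf$, so that $\bar Ku(s_*)=0$. $\square$

**Lemma A.3.** Suppose in addition that $K^{2j}\mathbf 1\le1/2$ for an integer $j\ge1$. Then
$$\mu(f^+)\le\binom{C+j}{C}^{c}\eta .$$

**Proof.** Put $\eta_1=(C+1)\eta$ and $h=y+\eta_1$. We may assume $M>3\eta_1$. Since
$$\frac1h=\int_0^\infty\mathbf 1\{u\le a\}(a+\eta_1)^{-2}\,da,$$
inequality (A.4) gives
$$\mu(\bar Kh/h)\le2.\tag{A.5}$$

Consider the operator $A=h^{-1/2}Kh^{1/2}$ on $L^2(\mu)$. In the natural orthonormal basis it is a nonnegative matrix similar to $K$, and
$$\|A\|_F^2=\sum_{s,s'}\frac{\mu(s)}{\mu(s')}K(s,s')^2\frac{h(s')}{h(s)}\le C\mu(Kh/h)\le2C.$$

Let $B=\{s\in\mathcal S_0:h(s)\le4\eta_1\}$. We have $\bar Kh(s_*)\le2\eta_1$ and $h(\xi)>4\eta_1$. Markov's inequality gives $K(s_*,B)\ge1/2$, so $\mu(B)\ge1/(2C)$.

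Let $\chi(s)=\bar K(s,\xi)$. By (A.5), $\|h^{-1/2}\chi\|^2\le\mu(\chi/h)\le2/M$. From every state, absorption occurs within $2j$ steps with probability at least $1/2$. Therefore
$$\frac{\mu(B)}2\le\sum_{t<2j}\big\langle h^{1/2}\mathbf 1_B,\ A^th^{-1/2}\chi\big\rangle_\mu\le\sqrt{4\eta_1\mu(B)}\,\sqrt{2/M}\ \sum_{t<2j}\|A^t\|.$$
It follows that $M\le64C\eta_1\big(\sum_{t<2j}\|A^t\|\big)^2$.

By Lemma A.1(1) with $D=2C$, each $t<2j$ satisfies $\|A^t\|\le\sqrt{2C}\,z^{-j}(1-z)^{-4C}$. Take $z=j/(C+j)$. The distribution $\mathrm{Bin}(C+j,z)$ has mode $j$, so
$$z^{-j}(1-z)^{-C}\le(C+j+1)\binom{C+j}{C}.$$
Since $C+j\le\binom{C+j}{C}$, all the remaining factors are absorbed in the exponent $c$. $\square$

### A.3. Extrapolation through a window

For $B\subseteq\mathcal S_0$, put $K_B(s,s')=\mathbf 1_B(s)K(s,s')\mathbf 1_B(s')$. Call $(K,f,g)$ *$(\ell,\eta)$-balanced* if $f-Kf\le g$ and
$$\big|\mu\big(\mathbf 1\{f\in J\}\,K_{\{f\in I\}}^{\,t}\,g\big)\big|\le\eta\quad\text{for all intervals }J\subseteq I\text{ and all }0\le t<\ell.\tag{A.6}$$
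The case $t=0$ implies (A.2), so Lemma A.2 applies.

**Lemma A.4.** Suppose that $K(s,s')\le C\mu(s')$, that $\mathrm E_sT\le\tau$ for all $s$, and that $(K,f,g)$ is $(\ell,\eta)$-balanced. If $D\ge1$ and $\ell\ge c_0D\ln(C\tau)$, then
$$\mu(f^+)\le(C\tau)^{c(D+C/D)}\eta .$$

**Proof.** Put
$$W=\lceil C/D\rceil,\quad \rho=16C\tau,\quad E=(e^3\tau)^{2D},\quad \ell_0=\lceil\log_2(12EC\rho)\rceil,\quad a_0=2CE\ell_0\eta .$$
Choose the universal constant $c_0$ so that $\ell_0\le c_0D\ln(C\tau)$. By Lemma A.2, it suffices to prove $M\le a_0\rho^{2W}$. Suppose that this fails.

The $W$ windows $\{a_0\rho^{2i}<u\le a_0\rho^{2i+2}\}$, $0\le i<W$, are disjoint and do not contain $\xi$. One of them has mass at most $D/C$. Write it and its lower part as
$$B=\{a<u\le a\rho^2\},\qquad B_0=\{a<u\le a\rho\},\qquad a\ge a_0.$$
Let $T_B$ be the exit time from $B$, and let $\psi(s)=\mathrm P_s\big(u(X_{T_B})>a\rho^2\big)$.

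*Step 1: the chain crosses the window.* Start the chain at $s_*$. By coverage, the expected number of visits to any $s\in\mathcal S_0$ at times $t\ge1$ is at most $C\tau\mu(s)$. Also $\mathrm P(u(X_1)\le a)\ge1-C\eta/a\ge1/2$.

On the event $u(X_1)\le a$, consider the last time $t$ with $u(X_t)\le a$. It exists because $u(\xi)=M>a\rho^2$. There are two possibilities. Either $u(X_{t+1})>a\rho$, or $X_{t+1}\in B_0$ and the chain next leaves $B$ upwards. A union bound over $t$ gives
$$\frac12\le C\tau\Big[\frac{\mu(\mathbf 1\{u\le a\}\bar Ky)}{a\rho}+\mu(\mathbf 1_{B_0}\psi)\Big].$$
By (A.4), the numerator is at most $a+(C+1)\eta\le2a$. Hence
$$\mu(\mathbf 1_{B_0}\psi)\ge6/\rho.$$

*Step 2: crossing forces a large accumulated residual.* For $s\in B_0$, telescoping up to time $T_B$ and using (A.3) gives
$$a\rho^2\psi(s)\le\mathrm E_s\,y(X_{T_B})\le a\rho+\sum_{t\ge0}K_B^tg(s)+C\tau\eta .$$
Put $b_t=\mu(\mathbf 1_{B_0}K_B^tg)$. Integrate over $B_0$, and use Step 1 and $C\tau\eta\le a\rho$. We obtain
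$$\sum_{t\ge0}b_t\ge4a\rho.\tag{A.7}$$

*Step 3: the tests force a small accumulated residual.* On $B$ we have $g\ge-u\ge-a\rho^2$ by (A.3). Also $\mu(\mathbf 1_Bg)\le\eta$ by (A.6). Thus $\mu(\mathbf 1_B|g|)\le\eta+2a\rho^2\le3a\rho^2$, and coverage gives $|K_Bg|\le3Ca\rho^2$ pointwise.

As an operator on $L^2(\mu)$, $K_B$ satisfies $\|K_B\|_F^2\le C\mu(B)\le D$. The positive function $\phi(s)=\mathrm E_sT$ satisfies $K\phi=\phi-1\le(1-1/\tau)\phi$. So the spectral radius of $K_B$ is at most $1-1/\tau$.

By (A.6), $|b_t|\le\eta$ for $t<\ell_0$. Apply Lemma A.1(2) in $L^2(\mu)$ to the vectors $\mathbf 1_{B_0}$ and $K_Bg$, with $j=\ell_0-1$, and add the term $b_0$. This gives
$$\sum_{t\ge0}b_t\le E\ell_0\eta+12\cdot2^{-\ell_0}ECa\rho^2\le2a\rho ,$$
which contradicts (A.7). $\square$

### A.4. Proof of Theorem 3.1

Put $g_\pi\doteq q(\cdot,\pi)-R(\cdot,\pi)-P_\pi v_q$ and $f\doteq v_q-V^\star$. For the weight (2) with rival $q'=Q^\star$, a change of measure gives
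$$L(q,w)=\mu\big(\mathbf 1\{f\in J\}\,(P_\pi)^{t}_{\{f\in I\}}\,g_\pi\big).$$
Let $G\doteq V^\star-Q^\star(\cdot,\pi_q)\ge0$. The Bellman equation and the inequality $q(\cdot,\pi^\star)\le v_q$ yield
$$f-P_{\pi_q}f=g_{\pi_q}-G\le g_{\pi_q},\qquad(-f)-P_{\pi^\star}(-f)\le-g_{\pi^\star}.\tag{A.8}$$
Thus both $(P_{\pi_q},f,g_{\pi_q})$ and $(P_{\pi^\star},-f,-g_{\pi^\star})$ are $(\ell,\eta)$-balanced.

We claim that for each of these triples, written $(K,\tilde f,g)$, we have $\mu(\tilde f^+)\le\Gamma_\ell\eta$. The second bound in the definition of $\Gamma_\ell$ is Lemma A.4. For the first bound, note that
$$\tilde f-K^\ell\tilde f\le\sum_{t<\ell}K^tg.$$
Taking $I=\mathbb R$ in (A.6) shows that (A.2) holds for $K^\ell$, with $\ell\eta$ in place of $\eta$. The matrix $K^\ell$ inherits the coverage bound. With $j=\lceil\tau/\ell\rceil$, Markov's inequality gives $(K^\ell)^{2j}\mathbf 1\le1/2$. Lemma A.3 now proves the claim.

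Adding the two bounds gives $\mu(|f|)\le2\Gamma_\ell\eta$. By (A.8) and coverage,
$$\mu(G)\le\eta+(1+C)\mu(|f|)\le5C\Gamma_\ell\eta .$$
Finally,
$$R_{\pi^\star}-R_{\pi_q}=\mathrm E_{\mu,\pi_q}\sum_{t<T}G(s_t)\le(1+C\tau)\mu(G)\le10C^2\tau\Gamma_\ell\eta.\qquad\square$$

### A.5. Proof of Theorem 3.2

Let $\phi$ be the certificate, and let $(K,\tilde f,g)$ be either triple from (A.8). Put $M=\max\{0,\max_sK\tilde f(s)/\phi(s)\}$. The test with the set $\{\tilde f/\phi\ge M\}$ gives
$$\mu\big((\tilde f-M\phi)^+\big)\le\mu\big(\mathbf 1\{\tilde f\ge M\phi\}(\tilde f-K\tilde f)\big)\le\eta .$$
Hence $K\tilde f\le MK\phi+C\eta\le M\phi-M+C\eta$. If $M>0$, evaluating this at a maximizer of $K\tilde f/\phi$ gives $M\le C\eta$. Therefore $\mu(\tilde f^+)\le(1+C\tau)\eta$. The last paragraph of Section A.4 completes the proof. $\square$

## B. Proof of Theorems in Section 4

### B.1. Concentration

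We use the following standard fact (Vershynin, 2018, Section 8.3). For $m$ samples, the Rademacher average of a class of sets of VC dimension $d$ is at most $c\sqrt{d/m}$.

Fix $(q,q',\pi,t)$. The variable $w\Delta_t(q)$ is a product of two factors. The first is a fixed variable bounded by $3\tau\kappa^\ell$. The second is the indicator that
$$\big(f(s_0),\ \min_{j\le t}f(s_j),\ \max_{j\le t}f(s_j)\big)\in J\times I\times I.$$
Boxes in $\mathbb R^3$ have VC dimension 6. Symmetrization and the contraction principle therefore give
$$\mathrm E\sup_{J,I}|\hat L_m-L|\le c\tau\kappa^\ell/\sqrt m.$$

Apply the bounded differences inequality and a union bound over at most $2N^2\ell$ choices of $(q,q',\pi,t)$. With probability at least $1-\delta$, all these deviations are at most
$$\eta_0\doteq c\,\tau\kappa^\ell\sqrt{\ln(N\ell/\delta)/m}.$$
By Hoeffding's inequality, we may include the deviations of all the averages $\frac1m\sum_iv_q(s_0^i)$ in the same event.

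On this event the empirical loss of $Q^\star$ is at most $\eta_0$. Hence $|L(\hat q,w)|\le2\eta_0$ for all $w\in\mathcal W_\ell(\hat q)$. By Theorem 3.1, the error in either task is at most
$$c\,C^2\tau^2\kappa^\ell\,\Gamma_\ell\sqrt{\ln(N\ell/\delta)/m}.\tag{B.1}$$
In the setting of Theorem 3.2, the same bound holds with $\ell=1$, with $1+C\tau$ for $\Gamma_1$, and with $N|\mathcal G|$ for $N$.

### B.2. Optimization of the upper bounds

Put $\lambda=\ln(C\tau)$. The first bound on $\Gamma_\ell$ gives
$$\ln\Gamma_\ell\le c\lambda\min\{C,\tau/\ell\}.$$
If $\ell<c_0\lambda$, this is also at most $c\lambda^2C/\ell$. If $\ell\ge c_0\lambda$, take $D=\min\{\sqrt C,\ell/(c_0\lambda)\}$ in the second bound. This gives
$$\ln\Gamma_\ell\le c\big(\lambda\sqrt C+\lambda^2C/\ell\big).$$
In all cases $\ln\Gamma_\ell\le c\lambda^2\Psi(\ell)$. Since $\Psi(\ell)\ge1$ for $\ell\le\tau$, Theorem 4.1(1) follows from (B.1).

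The upper bounds in Theorem 4.2 also follow from (B.1), with $\ell=H$. For part (1), use the first bound on $\Gamma_1$ and $C\tau\le\binom{C+\tau}{C}^2$. For part (2), use the second bound with $D=\sqrt C$. For part (3), use the first bound and $\binom{C+j}{C}\le(C+1)^j$.

### B.3. Optimization of the lower bounds

Put $n=C\wedge\tau$ and $\bar n=C\vee\tau$. We apply Theorem 6.1, which is proved in Appendix C, with three choices of parameters. Whenever $k\ge1$, each choice satisfies the two constraints of that theorem. Unless stated otherwise, $\epsilon=1/10$.

**Choice 1.** Take
$$k=\lfloor n/(16\ell)\rfloor,\quad d=\ell,\quad\beta=1,\quad\theta=8k\ell/C,\quad p=8k\ell/\tau .$$
The binomial term in $\zeta$ is zero, and $\alpha\le n/(2\bar n)\le1/2$. If $n\ge16\ell$, then $k\ge n/(32\ell)$. Also $\binom{C+\tau}{C}\le(2e\bar n/n)^n\le(2\bar n/n)^{5n/2}$. Thus
$$\alpha^{-2k}\ge(2\bar n/n)^{n/(16\ell)}\ge\binom{C+\tau}{C}^{1/(40\ell)}.$$
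With $\ell=H$ we have $\zeta=0$. This proves the lower bounds in Theorem 4.2(1), for every $\epsilon\le1/10$, and in Theorem 4.2(3). With $\ell=1$ and arbitrary $H$, it gives
$$m\ge\kappa/8.\tag{B.2}$$

**Choice 2.** Under the conditions of Theorem 4.2(2), take $\ell=H$ and
$$k=d=\lfloor\sqrt C/4\rfloor,\quad\theta=1/2,\quad p=\sqrt{CH/\tau},\quad\beta=p/H .$$
Then $\alpha\le p\le\tau^{-1/8}$ and $\zeta\le(H\beta)^d=p^k$. Since $k\ge\sqrt C/8$, we obtain $m\ge\tau^{\sqrt C/64}/8$. This completes the proof of Theorem 4.2.

**Choice 3.** For $\ell>\sqrt C$, take
$$k=d=\big\lfloor\min\{\sqrt C/4,\ \tau/(48\ell)\}\big\rfloor,\quad\theta=1/2,\quad p=1,\quad\beta=d/(6\ell).$$
Then $\alpha=1/2$, and the binomial term in $\zeta$ is at most $(e\ell\beta/d)^d\le2^{-k}$.

**Proof of Theorem 4.1(2).** Let $\ell\le H$. If $\ell\le\sqrt C$, then $\Psi(\ell)\le2n/\ell$, and we use Choice 1. Otherwise $\Psi(\ell)\le2\min\{\sqrt C,\tau/\ell\}$, and we use Choice 3. In both cases $k\ge\Psi(\ell)/96-1$, and
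$$m\ge\tfrac1{16}\min\{2^k,\kappa^\ell\},$$
where the term $\kappa^\ell$ is omitted if $\ell=H$. The inequality is trivial when $k=0$. Hence, with the same convention,
$$32m\ge\min\{2^{\Psi(\ell)/96},\kappa^\ell\}.\tag{B.3}$$

Let $\ell_*$ be the least $\ell\ge1$ such that $\ell=H$, or $\ell\ln\kappa\ge\Psi(\ell)$, or $\ell=\tau$. In the first two cases, (B.3) gives $\ln(32m)\ge\Psi(\ell_*)/140$. In the third case $\Psi(\ell_*)=1$, so the same inequality holds.

If $\ell_*\ge2$, minimality gives $(\ell_*-1)\ln\kappa<\Psi(\ell_*-1)\le2\Psi(\ell_*)$. Thus in every case $\Phi\le\ln\kappa+3\Psi(\ell_*)$. Combining this with (B.2) yields $\Phi\le421\ln(32m)$. $\square$

## C. Proof of Theorem 6.1

**Absorption.** Quitting only shortens an episode, so it suffices to consider the policy that always chooses *go*. Put $Z=kd/(\beta p)\ge1$.

A fast state reaches its goal in expected time at most $Z$. A slow state reaches the hub in expected time at most $Z$. On side $-\omega$, each completion leads to the hub with probability at least $1/2$. So from that side, the hub or the goal is reached in expected time at most $2Z$.

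The expected absorption time $t_h$ from the hub therefore satisfies
$$t_h\le1+\tfrac12(Z+1)+\tfrac12(2Z+t_h),$$
which gives $t_h\le6Z$. From any state the expected absorption time is at most $8Z\le\tau$.

**Coverage.** Each set of copies with a given label and colour has $\mu$-mass at least $\min\{1/12,\theta/(8kd)\}\ge1/C$. Both $\mu$ and the transitions are uniform within such a set. Hence $P(s'|s,a)\le C\mu(s')$. The condition on $\kappa$ holds for *go*. In the learning task it also holds for *quit*, because $\kappa\ge2$.

**Realizability.** Define $V_\omega=5\epsilon\omega$ at the entrance, at the hub, and on all of side $\omega$. On rung $j$ of side $-\omega$, for $1\le j\le k+1$, define
$$V_\omega=5\epsilon\omega\,(1-2\alpha^{k+1-j}).$$
This function satisfies the Bellman equation for *go*. On side $-\omega$ this follows from $\alpha(1-\theta+\theta p)=\theta p$. At the hub it follows from the choice of the mean reward. At the other states it is immediate.

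Thus $V_\omega$ is the value of $\pi_e$, and $Q_{\pi_e}$ depends only on $\omega$, the label and the action. Since $V_\omega\ge-1/2$, *go* is optimal everywhere except possibly at the entrance, which is never revisited. So $Q_{\pi_e}$ is also the optimal action-value function. Let $\mathcal Q$ consist of these two functions, for $\omega=\pm1$.

**An accurate output identifies $\omega$.** Side $-\omega$, including its goal, has mass $5/24$. Hence $\omega R_{\pi_e}\ge5\epsilon\cdot7/12>\epsilon$, and an accurate estimate has sign $\omega$.

At the entrance, the wrong action loses $5\epsilon$. An accurate policy therefore takes it with average probability at most $2/5$, which also identifies $\omega$.

Draw the fast sets uniformly and independently. Since the algorithm succeeds with probability at least $3/4$, the laws of the data in the two worlds must be at total variation distance at least $1/2$.

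**The copy indices carry no information.** Condition on all labels, colours, actions and rewards. Let $Y<\infty$ be the number of visited states. Except with probability at most $Y^2/(2\theta S)$, no state of $\mathcal S_0$ is visited twice. Given that there is no repetition, the copy indices within each label are a uniform tuple of distinct indices, by symmetry of the random fast sets.

Independent uniform indices have the same description. So the two laws of the indices are at distance at most $Y^2/(\theta S)$. The law of $Y$ does not depend on $S$. Letting $S\to\infty$ and using bounded convergence, we find that the laws of the labels, actions and rewards alone are at distance at least $1/2$. Revealing the clock rings as well can only increase this distance.

**The labels carry little information.** Censor each episode in two ways. First, keep only its first $\ell$ transitions. Second, if it enters a rung and later completes that rung, stop at the completion without showing the destination. Starting inside a rung does not count as entering it.

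The first operation matters only if $\ell<H$ and the first $\ell$ actions are *go*. The second requires at least $d$ rings in the $\ell-1$ steps after the first step. So censoring changes an episode with probability at most $\zeta$.

A censored episode shows the outcome of at most one completion, that of the rung in which it started. On side $\omega$, the initial state is fast with probability $\theta$, independently of the preceding labels, actions and rings. That outcome therefore has the same law in both worlds.

The only remaining dependence on $\omega$ is the reward for *go* at the hub. A censored episode visits the hub at most once, and it chooses *go* there with probability $1/\kappa$. For $r=5\epsilon\alpha^k\le1/2$, the Kullback–Leibler divergence between $\pm1$ variables with means $r$ and $-r$ is
$$r\ln\frac{1+r}{1-r}\le3r^2.$$
The chain rule, Pinsker's inequality and the triangle inequality now give
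$$\frac12\le\sqrt{\frac{75\,m\,\epsilon^2\alpha^{2k}}{2\kappa}}+2m\zeta .$$
One of the two terms on the right is at least $1/4$, which is the stated bound. $\square$
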